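\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bd}{\bar\delta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hel}{\operatorname{Hel}}

\title[Stability of the X-Ray Transform and Talagrand's Inequality]{Lipschitz Stability of the X-Ray Transform on Measures and a Sharp Tomographic Form of Talagrand's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{44A12, 49Q22, 60E15}
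\keywords{X-ray transform, $k$-plane transform, stability estimates, Wasserstein distance, relative entropy, Talagrand's inequality}

\begin{document}

\begin{abstract}
We prove Lipschitz stability in the $2$-Wasserstein distance for the X-ray transform of probability measures, with the data compared by relative entropy. If $\gamma$ is the standard Gaussian measure on $\R^d$, $d\ge3$, then $W_2(\mu,\gamma)^2$ is at most a universal constant times the mean relative entropy of the projections of $\mu$ onto hyperplanes. No regularity, support or moment condition is placed on $\mu$, and $\gamma$ may be replaced by a bounded perturbation.

For all sufficiently large $d$, we show that the best constant is $2d/(d-1)$ and that the extremal measures are the translates of $\gamma$. This strengthens Talagrand's transport-entropy inequality, including its sharp constant, and it gives finite bounds for many singular measures.

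The inequality is specific to lines in dimension at least three. It fails for every constant when $d=2$, and for the $k$-plane transform when $k\ge2$.

Finally, for a reference density bounded above and below on a bounded domain and an arbitrary second measure, we show that the optimal stability exponent of the $k$-plane transform is $\min\{1,2/k\}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The $k$-plane transform of a probability measure $\mu$ on $\R^d$ is the family of its marginals
$$
P_\alpha\mu=\pi_{\alpha^\perp}\#\mu,\qquad \alpha\in G_{k,d},
$$
where $G_{k,d}$ is the Grassmannian of $k$-dimensional subspaces, $1\le k\le d-1$, and $\pi_E$ is the orthogonal projection onto $E$. If $\mu$ has a density $f$, then the density $Pf(\alpha,y)$ of $P_\alpha\mu$ is the integral of $f$ over $y+\alpha$. The case $k=1$ is the X-ray transform. It is the idealized model of emission tomography, in which one observes a line of random direction through a point sampled from $\mu$.

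The stability problem is to bound the distance between two measures by a discrepancy between their data. Terzioglu and Murray \cite{TM} studied it for the Wasserstein distance $W_2$. Under moment bounds they obtained H\"older estimates with an exponent $q\le1/2$, and for a class of densities they proved the following Lipschitz estimate.

\begin{thm}[\cite{TM}, Theorem 6.2]\label{t:TM}
Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. If the probability densities $f,g$ vanish outside $\Omega$ and satisfy $0<b\le f,g\le B$ in $\Omega$, then
$$
c\,W_2(f\,dx,g\,dx)\le\|Pf-Pg\|_{H^{k/2-1}}\le C\,W_2(f\,dx,g\,dx),
$$
where the Sobolev norm is taken in $y$ and averaged in square over $\alpha$, and $c,C>0$ depend on $b,B,d,k,\Omega$.
\end{thm}

They asked for extensions under weaker moment and boundedness assumptions. If the data are themselves compared in a Wasserstein distance, a loss is unavoidable. For $k=d-1$ and measures on a ball, a line of work going back to Hahn and Quinto \cite{HQ} has now determined the optimal H\"older exponents \cite{BG,CFMW,NWS,Zi}, and for $W_2$ the exponent is $2/(d+2)$ \cite{Zi}. Lipschitz comparisons of this kind are known near discrete measures \cite{NWS,PS}.

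Our starting point is that the order $k/2-1$ in Theorem \ref{t:TM} is nonpositive when $k\le2$. A discrepancy involving no derivatives of the data might therefore control $W_2$ with no loss, even for singular measures. The natural candidate is
$$
\cH_k(\mu|\nu)=\int_{G_{k,d}}H(P_\alpha\mu|P_\alpha\nu)\,d\alpha,
$$
where $H$ is relative entropy. For $k=1$ this is the expected log-likelihood ratio of one observed line; compare \cite{VSK}.

For the standard Gaussian measure $\gamma$, such an estimate would improve Talagrand's inequality \cite{Ta},
\begin{align}\label{e:Tal}
W_2(\mu,\gamma)^2\le2H(\mu|\gamma).
\end{align}
Refinements of \eqref{e:Tal} include remainder terms \cite{BK,CE,FIL,Mi} and a symmetrized form \cite{Fa}. These involve the entropy of $\mu$ itself, which is infinite for every singular measure. We are not aware of an earlier version that uses only the entropy of projections.

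We prove the following results.
\begin{enumerate}
\item There is a universal constant $C_0$ such that, for every $d\ge3$ and every probability measure $\mu$ on $\R^d$,
$$
W_2(\mu,\gamma)^2\le C_0\,\cH_1(\mu|\gamma);
$$
see Theorem \ref{t:main}. The same holds, with constant $4C_0B/b$, for any reference measure $\nu$ satisfying $b\gamma\le\nu\le B\gamma$ (Corollary \ref{c:pert}).

\item There is a universal $d_0$ such that, for $d\ge d_0$,
\begin{align}\label{e:intro}
W_2(\mu,\gamma)^2\le\frac{2d}{d-1}\,\cH_1(\mu|\gamma),
\end{align}
with equality exactly for the translates of $\gamma$ (Theorem \ref{t:main}). By Han's inequality the right side is at most $2H(\mu|\gamma)$, so \eqref{e:intro} contains \eqref{e:Tal}. We do not compute $d_0$, and the best constant for $3\le d<d_0$ remains open.

\item If $d=2$ or $k\ge2$, no inequality $W_2(\mu,\gamma)^2\le C\,\cH_k(\mu|\gamma)$ holds (Proposition \ref{p:fail}). Thus the first result covers all admissible pairs $(d,k)$.

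\item In the setting of Theorem \ref{t:TM}, one of the two measures may be arbitrary. If $\nu=g\,dx$ and $\mu$ is any probability measure on $\overline\Omega$, then
$$
W_2(\mu,\nu)^2\le C\,\cH_k(\mu|\nu)^{\min\{1,2/k\}},
$$
and the exponent is optimal (Theorem \ref{t:domain}).
\end{enumerate}

In the Gaussian case the main difficulty lies in the tails. Most lines through a distant point also cross a region of much larger density, which masks the contribution of that point. We therefore apply the planar inversion formula only in $2$-planes that are nearly tangent to spheres about the origin. The use of nearly tangent lines in dimension $d\ge3$ is familiar from the work of Uhlmann and Vasy \cite{UV}; here it gives an explicit formula with dimension-free bounds. To reach the sharp constant, we bound every error term by a small multiple of the deficit in \eqref{e:Tal} for the projected measures, starting from an estimate of Cordero-Erausquin \cite{CE}.

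Section 2 collects properties of $\cH_1$ and of the deficit. Section 3 contains the inversion formula. In Section 4 we compare $W_2$ with its sliced version, and in Section 5 we deduce the Gaussian results. Section 6 treats bounded domains. Some elementary averages over $2$-planes are computed in the Appendix.

\section{Relative entropy of $k$-plane data and its basic properties}

We write $\cP(\R^d)$ for the Borel probability measures on $\R^d$, and $\cP_2(\R^d)$ for those with finite second moment. A measure is centered if its barycenter is $0$. The distance $W_p(\mu,\nu)$ is the infimum of $(\E|X-X'|^p)^{1/p}$ over all couplings $X\sim\mu$, $X'\sim\nu$. Relative entropy is $H(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise.

Grassmannians and spheres carry their invariant probability measures. For a function $g_\alpha(y)$ on $\cG_{k,d}=\{(\alpha,y):y\in\alpha^\perp\}$, the backprojection is
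$$
P^*g(x)=\int_{G_{k,d}}g_\alpha(\pi_{\alpha^\perp}x)\,d\alpha .
$$
When $k=1$ we label a line by a unit vector $\theta$ spanning it. We put $\gamma_\alpha=P_\alpha\gamma$, and let $\Gamma_\alpha$ be conditional expectation under $\gamma$ given $\pi_{\alpha^\perp}x$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\gamma)$.

Except in Section 6, $c$ and $C$ are positive universal constants, and $A\simeq B$ means $cA\le B\le CA$. Dependence on parameters is shown by subscripts. In particular, these constants do not depend on $d$.

\begin{defn}
For $\mu,\nu\in\cP(\R^d)$, let $\cH_k(\mu|\nu)=\int H(P_\alpha\mu|P_\alpha\nu)\,d\alpha$. If $\nu$ has finite entropy relative to the standard Gaussian measure $\gamma_n$ on an $n$-dimensional Euclidean space, its Talagrand deficit is
$$
\delta(\nu)=H(\nu|\gamma_n)-\tfrac12W_2(\nu,\gamma_n)^2\ge0.
$$
If $\cH_1(\mu|\gamma)<\infty$, we set
$$
SW_2(\mu,\gamma)^2=\int W_2(P_\theta\mu,\gamma_\theta)^2\,d\theta,\qquad \bd(\mu)=\int\delta(P_\theta\mu)\,d\theta,
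$$
so that
\begin{align}\label{e:split}
2\cH_1(\mu|\gamma)=SW_2(\mu,\gamma)^2+2\bd(\mu).
\end{align}
\end{defn}

\begin{prop}[Basic properties]\label{p:basic}
Suppose that $\cH_1(\mu|\gamma)<\infty$. Then:
\begin{enumerate}
\item[(i)] $\mu\in\cP_2(\R^d)$.
\item[(ii)] If $\mu$ has barycenter $m$ and centered translate $\mu_0$, then
$$
W_2(\mu,\gamma)^2=|m|^2+W_2(\mu_0,\gamma)^2,\qquad
\cH_1(\mu|\gamma)=\frac{d-1}{2d}|m|^2+\cH_1(\mu_0|\gamma).
$$
\item[(iii)] $SW_2(\mu,\gamma)^2\le\frac{d-1}{d}W_2(\mu,\gamma)^2$ and $\cH_1(\mu|\gamma)\le\frac{d-1}{d}H(\mu|\gamma)$.
\end{enumerate}
\end{prop}

\begin{proof}
We use the identity $\int|\pi_{\theta^\perp}x|^2d\theta=\frac{d-1}{d}|x|^2$ throughout. For (i), average the entropy inequality
$$
\tfrac14\int|y|^2\,dP_\theta\mu\le H(P_\theta\mu|\gamma_\theta)+\log\int e^{|y|^2/4}\,d\gamma_\theta .
$$
Part (ii) follows by expanding squares. The first inequality in (iii) follows by projecting an optimal coupling. For the second, average Han's inequality $\sum_iH(P_{e_i}\mu|\gamma_{e_i})\le(d-1)H(\mu|\gamma)$ over orthonormal bases $(e_i)$; see \cite[Chapter 4]{BLM}.
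\end{proof}

\begin{example}\label{ex:basic}
If $\mu$ is the translate of $\gamma$ by $m$, both sides of \eqref{e:intro} equal $|m|^2$. Hence the constant cannot be smaller than $2d/(d-1)$ in any dimension. If $\mu$ is uniform on the sphere $|x|=R$, then $H(\mu|\gamma)=\infty$. Its projections have density proportional to $(R^2-|y|^2)^{-1/2}$ on $|y|<R$, so $\cH_1(\mu|\gamma)$ is finite.
\end{example}

The weight
$$
\omega(x)=(1+|x|^2/d)^{1/2}
$$
is $d^{-1/2}$-Lipschitz and satisfies $\omega(x)\le2+(|x|-\sqrt d)_+/\sqrt d$. We call a random variable $\xi\ge0$ subgaussian if $\PP(\xi>t)\le e^{-t^2/2}$ for $t>0$. By Gaussian concentration, $(|G|-\sqrt d)_+$ is subgaussian for a standard Gaussian vector $G$ of dimension at most $d$. If $\xi$ is subgaussian and $\PP(E)\le p\le1$, then
\begin{align}\label{e:subg}
\E[\xi\one_E]\le\int_0^\infty\min\{p,e^{-t^2/2}\}\,dt\le Cp\sqrt{\log(e/p)}.
\end{align}
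We also recall that if $\sigma$ is uniform on $\mathbb S^{n-1}$, $n\ge2$, then
\begin{align}\label{e:band}
\PP(\sqrt n\,|\sigma_1|\le s)\simeq\min\{s,1\},\qquad s>0.
\end{align}

The next proposition lists what we need about the deficit. Part (i) is due to Cordero-Erausquin \cite{CE}, and the other parts are derived from the same transport identity.

\begin{prop}[Consequences of a small deficit]\label{p:deficit}
Let $\nu\in\cP(\R^n)$ be centered, with $H(\nu|\gamma_n)<\infty$. Let $T$ be the Brenier map from $\gamma_n$ to $\nu$, let $G\sim\gamma_n$, and put $Y=|T(G)-G|$. Then:
\begin{enumerate}
\item[(i)] $\E\min\{Y^2,Y\}\le C\delta(\nu)$.
\item[(ii)] $\E[\xi Y\one_{Y\ge1}]\le C\delta(\nu)$ for every subgaussian $\xi$, whatever its joint law with $G$.
\item[(iii)] If $L\ge1$, $\zeta=\min\{1,(2-Y/L)_+\}$, and $g$ is continuous with at most linear growth, then
$$
\E[\zeta\,g(T(G))]\le CL\,\delta(\nu)+\int(e^g-1)\,d\gamma_n.
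$$
\end{enumerate}
\end{prop}

\begin{proof}
Assume first that $f=d\nu/d\gamma_n$ is smooth and positive, so that $T$ is a smooth diffeomorphism \cite{CEF}. Put $v(x)=T(x)-x$ and $S=Dv$, and let $|S|$ be the Hilbert--Schmidt norm. The Monge--Amp\`ere equation reads
\begin{align}\label{e:MA}
\log f(T(x))=\tfrac12|v|^2+(x\cdot v-\operatorname{div}v)+\Psi,\qquad
\Psi=\operatorname{tr}S-\log\det(I+S).
\end{align}
By \cite[equation (20) and Lemma 8]{CE}, we have $\E\Psi(G)=\delta(\nu)$, and (i) holds. Since $t-\log(1+t)\ge\frac14\min\{t^2,|t|\}$ and $s\mapsto\min\{s,\sqrt s\}$ is subadditive, we also have $\Psi\ge\frac14\min\{|S|^2,|S|\}$. Therefore
\begin{align}\label{e:S}
\E[|S|\one_{Y\ge1/2}]\le\E[|S|\one_{|S|\ge1}]+\PP(Y\ge1/2)\le C\delta(\nu).
\end{align}

Let $F=(|v|-\frac12)_+$ and $p_t=\gamma_n(F>t)$. The Gaussian isoperimetric profile $\mathcal I$ satisfies $p\sqrt{\log(e/p)}\le C(p+\mathcal I(p))$. Hence \eqref{e:subg}, the isoperimetric inequality and the coarea formula give
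\begin{align}\label{e:coarea}
\E[\xi F(G)]\le C\int_0^\infty(p_t+\mathcal I(p_t))\,dt\le C\int(F+|\nabla F|)\,d\gamma_n\le C\delta(\nu),
\end{align}
where the last step uses (i) and \eqref{e:S}. This implies (ii).

For (iii), the inequality $g\le\log f+e^g/f-1$ gives
$$
\E[\zeta\,g(T(G))]\le\E[\zeta\log f(T(G))]+\int(e^g-1)\,d\gamma_n+\PP(Y\ge L).
$$
The last term is at most $C\delta(\nu)$. By \eqref{e:MA} and Gaussian integration by parts for the bounded field $\zeta v$,
$$
\E[\zeta\log f(T(G))]=\E[\zeta(\tfrac12Y^2+\Psi)]+\E[v\cdot\nabla\zeta].
$$
Here $\zeta Y^2\le2L\min\{Y^2,Y\}$ and $|v\cdot\nabla\zeta|\le2|S|\one_{Y\ge1}$. Thus (i) and \eqref{e:S} prove (iii).

In general, let $\nu_t$ be the Ornstein--Uhlenbeck evolution of $\nu$. It is centered and has a smooth positive density. Since $H(\nu_t|\gamma_n)\le H(\nu|\gamma_n)$ and $W_2(\nu_t,\nu)\to0$, we have $\limsup_{t\to0}\delta(\nu_t)\le\delta(\nu)$. The Brenier maps $T_t$ converge to $T$ almost everywhere along a sequence \cite[Corollary 5.23]{Vi}. Part (i) and \eqref{e:coarea} pass to the limit by Fatou's lemma. Part (iii) does so by dominated convergence, because $|T_t(G)|\le|G|+2L$ wherever the cutoff is nonzero.
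\end{proof}

\section{Dimension-free inversion of the backprojection in Gaussian space}

In this section $k=1$ and $d\ge3$. For $B>0$, let $\cC_B$ be the class of $C^1$ functions $r$ on $\R^d$ such that $|r|\le B$ and $\nabla r$ is $B$-Lipschitz. We first write such a function as a backprojection, and then use this to estimate $\int r\,d(\mu-\gamma)$ from the data.

\begin{prop}[Weighted inversion formula]\label{p:inv}
For every $r\in\cC_1$ there is a continuous function $g$ on $\cG_{1,d}$ such that $P^*g=r$,
\begin{align}\label{e:zyg}
|g_\theta(y)|\le C\omega(y),\qquad
|g_\theta(y)-2g_\theta(y+h)+g_\theta(y+2h)|\le C\omega(y)|h|
\end{align}
for all $y,h\in\theta^\perp$ with $|h|\le1$, and
\begin{align}\label{e:L2}
\iint g_\theta^2\,d\gamma_\theta\,d\theta\le C\Big(\|r\|^2+\frac1d\|\nabla r\|^2\Big).
\end{align}
\end{prop}

\begin{proof}
Let $q(x)=\int_{G_{2,d}}e^{-|\pi_Vx|^2}dV$. We show in the Appendix that, for $x,p\in\R^d$,
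\begin{align}\label{e:q}
q\simeq\omega^{-2},\qquad |Dq|+|D^2q|\le Cq,\qquad
\int_{G_{2,d}}e^{-|\pi_Vx|^2}|\pi_Vp|^2\,dV\le\frac Cd\,q(x)|p|^2 .
\end{align}
Here and below, derivatives are measured in operator norm. Define
$$
F_V(x)=e^{-|\pi_Vx|^2}\,\frac{r(x)}{q(x)},\qquad\text{so that}\qquad r=\int_{G_{2,d}}F_V\,dV.
$$
For an orthonormal pair $(\theta,\sigma)$ spanning $V$, and for $y\in\theta^\perp$, put
$$
J_{\theta,\sigma}(y)=\int_\R F_V(y+t\theta)\,dt,\qquad
g_\theta(y)=\frac12\int_{\mathbb S^{d-1}\cap\theta^\perp}\Lambda_\sigma J_{\theta,\sigma}(y)\,d\sigma .
$$
The operator $\Lambda_\sigma$ acts along lines parallel to $\sigma$ as $\Lambda=(-\partial_s^2)^{1/2}$, that is,
\begin{align}\label{e:Lambda}
\Lambda j(s)=\frac1\pi\int_0^\infty\frac{2j(s)-j(s+t)-j(s-t)}{t^2}\,dt.
\end{align}

We begin with the pointwise bounds. Write $x=z+v$ with $z\in V^\perp$ and $v\in V$. Since $|\nabla r|\le2$ and $\omega(x)^2\le\omega(z)^2(1+|v|^2)$, the estimates \eqref{e:q} give, almost everywhere,
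$$
|D^iF_V(z+v)|\le C\omega(z)^2e^{-|v|^2/2},\qquad
|D^iJ_{\theta,\sigma}(z+s\sigma)|\le C\omega(z)^2e^{-s^2/2},\qquad i=0,1,2.
$$
In particular, $g$ is continuous by dominated convergence. Splitting \eqref{e:Lambda} at $t=a$ shows that, for $0<a\le1$,
$$
|j|\le a^2e^{-s^2/4}\ \text{ and }\ |j''|\le e^{-s^2/4}
\qquad\Longrightarrow\qquad
|\Lambda j(s)|\le\frac{Ca}{1+s^2}.
$$
After dividing by $C\omega(z)^2$, we apply this to $J_{\theta,\sigma}$ with $a=1$, and to its second difference of step $h$ with $a=|h|$. For $y=z+s\sigma$ we have $\omega(z)\le\omega(y)$. Moreover, \eqref{e:band} with $n=d-1\ge2$ gives
\begin{align}\label{e:gain}
\int_{\mathbb S^{d-1}\cap\theta^\perp}\frac{d\sigma}{1+(y\cdot\sigma)^2}\le\frac{C}{\omega(y)}.
\end{align}
Averaging in $\sigma$ now proves \eqref{e:zyg}.

For fixed $V$ and $z$, the function $F=F_V(z+\cdot)$ decays rapidly and belongs to $H^2(V)$, and $s\mapsto J_{\theta,\sigma}(z+s\sigma)$ is its planar Radon transform. By the filtered backprojection formula \cite[Section II.2]{Na}, the mean of $\frac12\Lambda_\sigma J_{\theta,\sigma}(\pi_{\theta^\perp}x)$ over the orthonormal bases of $V$ equals $F_V(x)$. Averaging in $V$ gives $P^*g=r$.

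It remains to prove \eqref{e:L2}. By the Cauchy--Schwarz inequality with weight $e^{-(y\cdot\sigma)^2/2}$, and by \eqref{e:gain},
$$
g_\theta(y)^2\le\frac{C}{\omega(y)}\int e^{(y\cdot\sigma)^2/2}\,|\Lambda_\sigma J_{\theta,\sigma}(y)|^2\,d\sigma .
$$
When we integrate against $\gamma_\theta$, the exponential cancels the Gaussian density in the variable $s=y\cdot\sigma$. Thus
$$
\int g_\theta^2\,d\gamma_\theta\le C\int\!\!\int_{V^\perp}\frac1{\omega(z)}\int_\R|\Lambda_\sigma J_{\theta,\sigma}(z+s\sigma)|^2\,ds\,d\gamma_V(z)\,d\sigma .
$$
By the Fourier--slice theorem, the mean of the innermost integral over the orthonormal bases of $V$ is $c\int_V|\eta|\,|\widehat F(\eta)|^2d\eta$. Since $|\eta|/\omega(z)\le1+|\eta|^2/\omega(z)^2$, the left side of \eqref{e:L2} is at most
$$
C\int_{G_{2,d}}\int_{V^\perp}\int_V\Big(F_V^2+\frac{|\pi_V\nabla F_V|^2}{\omega(z)^2}\Big)\,dv\,d\gamma_V(z)\,dV.
$$
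By \eqref{e:q} and the bound $\omega(z)^{-2}\le(1+|v|^2)\,\omega(x)^{-2}$, the integrand is at most
$$
Ce^{-3|v|^2/2}\big(\omega(x)^4r(x)^2+\omega(x)^2|\pi_V\nabla r(x)|^2\big).
$$
Now $e^{-|v|^2/2}dv\,d\gamma_V(z)=2\pi\,d\gamma(x)$. Integrating first in $V$ and using \eqref{e:q} again, we obtain the bound $C\int(\omega^2r^2+|\nabla r|^2/d)\,d\gamma$. Finally, integration by parts gives
$$
\int|x|^2r^2\,d\gamma=d\|r\|^2+2\int r\,x\cdot\nabla r\,d\gamma .
$$
Hence $\int|x|^2r^2\,d\gamma\le2d\|r\|^2+4\|\nabla r\|^2$, and \eqref{e:L2} follows.
\end{proof}

The function $g$ need not be bounded, whereas Proposition \ref{p:deficit}(iii) requires an exponential moment. The second-difference estimate supplies it, because a large value of $g$ forces a comparable value closer to the origin.

\begin{prop}[Exponential integrability]\label{p:exp}
Let $g$ be a continuous function on $\theta^\perp$ satisfying \eqref{e:zyg} with a constant $K\le\sqrt d/24$ in place of $C$. Then
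$$
\int(e^g-1-g)\,d\gamma_\theta\le Ce^{5K}\int g^2\,d\gamma_\theta .
$$
\end{prop}

\begin{proof}
We use $e^g-1-g\le g^2e^{|g|}$. This suffices where $|g|\le1$, and also where $|y|\le4\sqrt d$, since $|g|\le5K$ there. The remaining points lie in the sets
$$
E_j=\{y:|y|>4\sqrt d,\ 2^j<|g(y)|\le2^{j+1}\},\qquad j\ge0.
$$
Let $y\in E_j$ and $R=|y|$. Then $2^j<K\omega(y)\le R/12$. Put $b=6\cdot2^j$ and $h=-by/R^2$, so that $|h|=b/R<1/2$. The second difference of step $h$ is at most $2^{j-1}\le|g(y)|/2$. Therefore
$$
g(y)^2\le20\big(g(y+h)^2+g(y+2h)^2\big).
$$
The points $y+ih$, $i=1,2$, lie on the ray through $y$, at radii $R_i=R-ib/R\ge R-1$. The radial density $p(s)=s^{d-2}e^{-s^2/2}$ satisfies $(\log p)'\le-R/2$ on $[R-1,R]$, so $p(R)\le e^{-b/2}p(R_i)$. Each map $R\mapsto R_i$ has derivative at least $1$. Changing variables along rays gives
$$
\int_{E_j}g^2e^{|g|}\,d\gamma_\theta\le40\,e^{2^{j+1}-b/2}\int g^2\,d\gamma_\theta=40\,e^{-2^j}\int g^2\,d\gamma_\theta .
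$$
Summing over $j$ proves the claim.
\end{proof}

\begin{prop}[Stability of smooth test functions]\label{p:test}
Let $\mu$ be centered with $\cH_1(\mu|\gamma)<\infty$. Let $r\in\cC_B$ and $\varepsilon>0$. Then
\begin{align}\label{e:test1}
\int r\,d(\mu-\gamma)\le\varepsilon\|\nabla r\|^2+C_{B,\varepsilon}\,\bd(\mu).
\end{align}
If $d$ is sufficiently large in terms of $B$ and $\varepsilon$, then also
\begin{align}\label{e:test2}
\int r\,d(\mu-\gamma)\le\varepsilon\,\bd(\mu)+C_{B,\varepsilon}\Big(\|r\|^2+\frac1d\|\nabla r\|^2\Big).
\end{align}
\end{prop}

\begin{proof}
After dividing $r$ by $B$ and changing $\varepsilon$, we may assume that $B=1$. Let $g$ be given by Proposition \ref{p:inv}. Fix $L\ge1$ and $0<\beta\le c\sqrt d$, with $c$ so small that Proposition \ref{p:exp} applies to $\beta g_\theta$. For almost every $\theta$, Proposition \ref{p:deficit} applies to $\nu=P_\theta\mu$. In its notation, part (iii) for the function $\beta g_\theta$ gives
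$$
\E[\zeta\,g_\theta(T(G))]\le\int g_\theta\,d\gamma_\theta+\frac{CL}{\beta}\,\delta(\nu)+C\beta e^{C\beta}\int g_\theta^2\,d\gamma_\theta .
$$
With $\xi=(|G|-\sqrt d)_+$ we have $\omega(T(G))\le2+(\xi+Y)/\sqrt d$. Hence parts (i) and (ii) give
$$
\E[(1-\zeta)\,g_\theta(T(G))]\le C\,\E[\omega(T(G))\one_{Y\ge L}]\le C\Big(\frac1L+\frac1{\sqrt d}\Big)\delta(\nu).
$$
We add these estimates and integrate in $\theta$. By $P^*g=r$ and \eqref{e:L2},
$$
\int r\,d(\mu-\gamma)\le C\Big(\frac L\beta+\frac1L+\frac1{\sqrt d}\Big)\bd(\mu)+C\beta e^{C\beta}\Big(\|r\|^2+\frac1d\|\nabla r\|^2\Big).
$$
For \eqref{e:test2}, choose $L$ large, then $\beta=L^2$, and then $d$ large. For \eqref{e:test1}, apply the estimate to $\frac12(r-\int r\,d\gamma)$ with $L=1$ and $\beta$ small, and use the Gaussian Poincar\'e inequality.
\end{proof}

\section{Comparison between $W_2$ and sliced $W_2$ distances via the Talagrand deficit}

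We now show that the mean deficit controls the loss in the first inequality of Proposition \ref{p:basic}(iii). Test functions with Lipschitz gradient are known to control $W_2^2$ \cite{BB}. To obtain a Lipschitz estimate, we also need to keep a gradient term on the favorable side. The regularization of Lasry and Lions \cite{LL} provides one. We write
$$
Qf(x)=\inf_y\big\{f(y)+\tfrac12|x-y|^2\big\}.
$$

\begin{prop}\label{p:LL}
Let $f$ be continuous on $\R^d$ with $|f|\le M$, let $0<\tau\le1/2$, and set
$$
f_\tau(x)=\sup_z\Big\{Qf(z)-\frac{|x-z|^2}{2\tau}\Big\}.
$$
Then $|f_\tau|\le M$, the gradient $\nabla f_\tau$ is $\tau^{-1}$-Lipschitz, and for all $x,y$,
\begin{align}\label{e:LL}
Qf(x)\le f_\tau(x)\le f(y)+\frac{|x-y|^2}{2(1-\tau)},\qquad f-f_\tau\ge\frac\tau4|\nabla f_\tau|^2.
\end{align}
\end{prop}

\begin{proof}
The bounds $|f_\tau|\le M$ and $Qf\le f_\tau$ are immediate. The upper bound for $f_\tau(x)$ follows from
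$$
|z-y|^2\le\frac{|z-x|^2}{\tau}+\frac{|x-y|^2}{1-\tau}.
$$
Take $y=0$ in this inequality between quadratic forms. Since $Qf(z)-|z|^2/2$ is concave, it follows that $Qf(z)-\frac{|x-z|^2}{2\tau}-\frac{|x|^2}{2(1-\tau)}$ is jointly concave in $(x,z)$. Thus $f_\tau-\frac{|x|^2}{2(1-\tau)}$ is concave, while $f_\tau+\frac{|x|^2}{2\tau}$ is convex. This gives the regularity. Finally, let $p=\nabla f_\tau(y)$, $s=\tau(1-\tau)$ and $x=y+sp$. Then
$$
f(y)\ge f_\tau(y)+\Big(s-\frac{s^2}{2\tau}-\frac{s^2}{2(1-\tau)}\Big)|p|^2=f_\tau(y)+\frac s2|p|^2,
$$
which proves the last inequality.
\end{proof}

\begin{thm}\label{t:compare}
There is a bounded sequence $(\varepsilon_d)_{d\ge3}$ tending to $0$ such that every centered $\mu\in\cP(\R^d)$ with $\cH_1(\mu|\gamma)<\infty$ satisfies
\begin{align}\label{e:compare}
0\le\frac{d-1}{d}\,W_2(\mu,\gamma)^2-SW_2(\mu,\gamma)^2\le\varepsilon_d\,\bd(\mu).
\end{align}
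\end{thm}

\begin{proof}
Only the upper bound needs proof. We omit the arguments of $W_1$, $W_2$, $SW_2$ and $\bd$.

\emph{Step 1: couplings and two rough bounds.}
Let $\nabla\varphi$ be the Brenier map from $\gamma$ to $\mu$. Take independent variables $G\sim\gamma$, $\theta$ uniform on $\mathbb S^{d-1}$, and $Z$ standard normal, and put $X=\nabla\varphi(G)$. Let $G^\theta$ be the image of $\pi_{\theta^\perp}X$ under the optimal map from $P_\theta\mu$ to $\gamma_\theta$. This map exists for almost every $\theta$, and it can be chosen measurably in $\theta$ by \cite[Corollary 5.22]{Vi}. Define
$$
X'=\pi_{\theta^\perp}X+Z\theta,\qquad G'=G^\theta+Z\theta,\qquad Y=|X'-G'|,\qquad N=|X-X'|=|X\cdot\theta-Z|.
$$
Then
$$
|X-G'|^2=Y^2+N^2,\qquad \E Y^2=SW_2^2,\qquad \E[N^2\,|\,G]=\omega(X)^2.
$$
Conditionally on $\theta$, both $G$ and $G'$ have law $\gamma$. Put $\xi=(|G|-\sqrt d)_+$ and $\xi'=(|G'|-\sqrt d)_+$. Averaging Proposition \ref{p:deficit} in $\theta$ gives
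\begin{align}\label{e:Y}
\E\min\{Y^2,Y\}+\E[(1+\xi+\xi')Y\one_{Y\ge1}]\le C\bd.
\end{align}
Since $|G^\theta|\le\sqrt d+\xi'$, it follows that
$$
\E N^2=1+\frac{\E|\pi_{\theta^\perp}X|^2}{d-1}\le2+\frac{SW_2^2+2\E[|G^\theta|Y]}{d-1}\le\frac{SW_2^2}{d-1}+C+\frac{C\bd}{\sqrt d}.
$$
We also have $\E N\le\E\omega(X)\le2+\E|X-G'|/\sqrt3$ and $\E Y\le1+C\bd$. The coupling $(X,G')$ therefore gives
\begin{align}\label{e:rough}
\frac{d-1}{d}W_2^2-SW_2^2\le C+\frac{C\bd}{\sqrt d},\qquad W_1\le C(1+\bd).
\end{align}
The first bound will be used when $\bd$ is large. In Steps 2--5 we fix $K\ge1$ and assume that $\bd\le K$.

\emph{Step 2: truncated potentials.}
Let $w=\varphi-|x|^2/2$, normalized to have median $0$ under $\gamma$, and let $u=Qw$. Then $w$ is continuous and $\gamma$-integrable, and
\begin{align}\label{e:opt}
X-G=\nabla w(G),\qquad u(X)=w(G)+\tfrac12|X-G|^2.
\end{align}
We test against truncations of $w$, as one does for elliptic equations with measure data \cite{BoGa}. For $M\ge1$ let $f=\max\{-M,\min\{w,M\}\}$, and let $f_\tau$ be as in Proposition \ref{p:LL}. Then
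\begin{align}\label{e:trunc}
f_\tau\ge Qf\ge\min\{u,M\}.
\end{align}
Together with \eqref{e:opt} and $f_\tau\ge-M$, this gives $f_\tau(X)\ge f(G)$. Hence both integrands in
\begin{align}\label{e:J}
J:=\int f_\tau\,d(\mu-\gamma)=\E[f_\tau(X)-f(G)]+\int(f-f_\tau)\,d\gamma
\end{align}
are nonnegative, and $\frac\tau4\|\nabla f_\tau\|^2\le J$ by \eqref{e:LL}. Applying \eqref{e:test1} with $\varepsilon=\tau/8$ and absorbing $J/2$, we obtain
\begin{align}\label{e:apriori}
J+\|\nabla f_\tau\|^2\le C_{M,\tau}\,\bd.
\end{align}

\emph{Step 3: a set on which the potential is bounded.}
Apply Step 2 with $\tau=1/2$ and a level $M=M_0$ to be chosen. Let
$$
A=\{x:\ |w(x)|\le M_0/2,\ \nabla w(x)\text{ exists},\ |\nabla w(x)|^2\le M_0\}.
$$
If $|w(G)|\le M_0/2$ and $|\nabla w(G)|^2>M_0$, then $f_\tau(X)-f(G)\ge M_0/2$ by \eqref{e:opt} and \eqref{e:trunc}. By \eqref{e:J}, this event has probability at most $2J/M_0$. Since $f$ has median $0$, the Poincar\'e inequality gives
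$$
\|f\|^2\le2\operatorname{Var}_\gamma f\le4\|\nabla f_\tau\|^2+4\|f-f_\tau\|^2\le CM_0J.
$$
Chebyshev's inequality now yields $\gamma(A^c)\le CJ/M_0$. By \eqref{e:LL}, the function $f_\tau$ is $4\sqrt{M_0}$-Lipschitz, so $J\le CK\sqrt{M_0}$ by \eqref{e:rough}. Using also \eqref{e:apriori}, we can choose $M_0$, depending only on $K$, so that
$$
p:=\gamma(A^c)\le\min\{1/2,\ C_K\bd\}.
$$

Let $\rho=\operatorname{dist}(\cdot,A)$. For $x_0\in A$, convexity of $\varphi$ gives
$$
w(x)\ge w(x_0)+\nabla w(x_0)\cdot(x-x_0)-\tfrac12|x-x_0|^2.
$$
From this and the definition of $u$ we deduce that
\begin{align}\label{e:envelope}
w\ge-M_0-\rho^2,\qquad u\le M_0+\tfrac12\rho^2.
\end{align}
If $p=0$, then $\rho=0$. Otherwise write $p=\PP(Z>R)$ with $R\ge0$. Gaussian isoperimetry gives
$$
\gamma(\rho>t)\le p_t:=\PP(Z>R+t)\le p\,e^{-Rt-t^2/2}.
$$
Moreover, $\sqrt{\log(e/p_t)}\le C(1+R+t)$, and $\int_0^\infty(1+R+t)e^{-Rt-t^2/2}dt\le C$. Integrating \eqref{e:subg} over the level sets of $\rho(G')$, we conclude in both cases that
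\begin{align}\label{e:rho}
\E\rho(G')^4+\E[(1+\xi+\xi')\rho(G')]\le Cp\le C_K\bd.
\end{align}

\emph{Step 4: the main inequality.}
Fix $L\ge1$. From now on, $f$ and $f_\tau$ are the functions of Step 2 for
$$
M=M_0+8L^2,\qquad \tau=\frac1{2ML}.
$$
By \eqref{e:opt}, the random variable $\Xi=u(X)-w(G')-\frac12Y^2$ has mean $\frac12(W_2^2-SW_2^2)$. We claim that
\begin{align}\label{e:Xi}
\Xi\le f_\tau(X)-f_\tau(X')+\min\big\{(u(X)-M)_+,\tfrac12N^2\big\}+(-w(G')-M)_++\frac{\min\{1,Y^2\}}{L}.
\end{align}
Indeed, $u\le f_\tau+(u-M)_+$ by \eqref{e:trunc}, and $-w\le-f+(-w-M)_+$. Also, by \eqref{e:LL},
$$
f_\tau(X')-f(G')\le\min\Big\{2M,\frac{Y^2}{2(1-\tau)}\Big\}\le\tfrac12Y^2+\tau\min\{2M,Y^2\}.
$$
These bounds prove \eqref{e:Xi} when the first minimum equals $(u(X)-M)_+$. Otherwise $u(X)>M$, so that $f_\tau(X)=M\ge f_\tau(X')$. In that case \eqref{e:Xi} follows from $\Xi\le\frac12N^2$, which holds because $u=Qw$.

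By \eqref{e:envelope}, we have $(-w-M)_+\le\rho^4/L^2$ and $(u-M)_+\le\frac12\rho^2\one_{\rho\ge4L}$. Put
$$
r=f_\tau-\int\Gamma_\theta f_\tau\,d\theta,\qquad a=\min\{\rho(X),\omega(X)\}\,\one_{\rho(X)\ge4L}.
$$
Conditionally on $G$, the first minimum in \eqref{e:Xi} has mean at most $a^2/2$. Taking expectations and using \eqref{e:Y} and \eqref{e:rho}, we arrive at
\begin{align}\label{e:mainineq}
W_2^2-SW_2^2\le2\int r\,d\mu+\E a^2+\frac{C_K}{L}\,\bd.
\end{align}

\emph{Step 5: mass far from $A$.}
This step produces the factor $(d-1)/d$. Let $b=|X-G|/\sqrt d$. Since $a\le\omega(X)\le\omega(G)+b$, we have $a^2-b^2\le2a\min\{a,\omega(G)\}$. Thus
\begin{align}\label{e:a}
\E a^2\le\frac1dW_2^2+2\,\E[a\min\{a,\omega(G)\}].
\end{align}
Consider the event $E=\{a>0,\ N\le a/2\}$. If $a>0$, then $1\le a\le\omega(X)$. Since $|X|\le\sqrt d\,\omega(X)$, estimate \eqref{e:band} gives, on $\{a>0\}$,
$$
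\PP(E\,|\,G)\ge\PP(|Z|\le1/4)\,\PP(|X\cdot\theta|\le a/4\,|\,G)\ge\frac{c\,a}{\omega(X)}.
$$
Therefore
$$
\E[a\min\{a,\omega(G)\}]\le C\,\E[\omega(X)\min\{a,\omega(G)\}\one_E].
$$
Let $U=\max\{\rho(G'),Y\}$. On $E$ we have $N\le\frac12\min\{\rho(X),\omega(X)\}$. As $|X-G'|\le Y+N$, it follows that
$$
\rho(X)\le2U+\tfrac12\rho(X),\qquad \omega(X)\le\omega(G')+\frac U{\sqrt d}+\tfrac12\omega(X).
$$
Hence, on $E$, we have $U\ge\max\{L,a/4\}$ and
$$
\omega(X)\min\{a,\omega(G)\}\le8\Big(2+\frac{\xi'+U}{\sqrt d}\Big)\min\Big\{U,\,2+\frac\xi{\sqrt d}\Big\}\le C+\frac{C}{\sqrt d}(1+\xi+\xi')U.
$$
By \eqref{e:Y} and \eqref{e:rho}, $\E[(1+\xi+\xi')U\one_{U\ge1}]\le C_K\bd$. In particular $\PP(E)\le\PP(U\ge L)\le C_K\bd/L$. Substituting into \eqref{e:a} and \eqref{e:mainineq}, we obtain
\begin{align}\label{e:final}
\frac{d-1}{d}W_2^2-SW_2^2\le2\int r\,d\mu+C_K\Big(\frac1L+\frac1{\sqrt d}\Big)\bd.
\end{align}

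\emph{Step 6: choice of the parameters.}
The function $r$ has $\gamma$-mean zero and belongs to $\cC_B$, where $B=2/\tau$ depends only on $K$ and $L$. Clearly $\|\nabla r\|\le2\|\nabla f_\tau\|$. The one-dimensional Poincar\'e inequality gives
$$
\|r\|^2\le\int\|f_\tau-\Gamma_\theta f_\tau\|^2\,d\theta\le\int\|\theta\cdot\nabla f_\tau\|^2\,d\theta=\frac1d\|\nabla f_\tau\|^2.
$$
By \eqref{e:apriori}, we thus have $d\|r\|^2+\|\nabla r\|^2\le C_{K,L}\,\bd$.

First take $K=L=1$. If $\bd>1$, use \eqref{e:rough}. If $\bd\le1$, use \eqref{e:final} and \eqref{e:test1}. This proves \eqref{e:compare} for all $d\ge3$ with a universal constant in place of $\varepsilon_d$.

Now let $0<\varepsilon<1$ and take $K=1/\varepsilon$. If $\bd>K$ and $d\ge\varepsilon^{-2}$, then \eqref{e:rough} gives the bound $C\varepsilon\bd$. If $\bd\le K$, choose $L$ so that $C_K/L\le\varepsilon$ in \eqref{e:final}. For $d$ large in terms of $\varepsilon$, estimate \eqref{e:test2} gives
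$$
\int r\,d\mu\le\Big(\varepsilon+\frac{C_\varepsilon}{d}\Big)\bd.
$$
Hence the right side of \eqref{e:final} is at most $C\varepsilon\bd$ once $d$ exceeds a threshold depending only on $\varepsilon$. We may therefore take $\varepsilon_d\to0$.
\end{proof}

\section{Sharp Lipschitz stability estimates for the X-ray transform}

Combining Theorem \ref{t:compare} with the decomposition \eqref{e:split} gives our main result.

\begin{thm}\label{t:main}
There are universal constants $C_0$ and $d_0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $d\ge3$ and every $\mu\in\cP(\R^d)$,
$$
W_2(\mu,\gamma)^2\le C_0\int_{\mathbb S^{d-1}}H(P_\theta\mu|P_\theta\gamma)\,d\theta .
$$
\item[(ii)] For every $d\ge d_0$ and every $\mu\in\cP(\R^d)$,
\begin{align}\label{e:sharp}
W_2(\mu,\gamma)^2\le\frac{2d}{d-1}\int_{\mathbb S^{d-1}}H(P_\theta\mu|P_\theta\gamma)\,d\theta .
\end{align}
The two sides are finite and equal if and only if $\mu$ is a translate of $\gamma$.
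\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $\cH_1(\mu|\gamma)<\infty$. Apply Theorem \ref{t:compare} and \eqref{e:split} to the centered translate $\mu_0$. By Proposition \ref{p:basic}(ii),
$$
W_2(\mu,\gamma)^2\le\frac{2d}{d-1}\,\cH_1(\mu|\gamma)+\frac{d}{d-1}\,(\varepsilon_d-2)\,\bd(\mu_0).
$$
Since $0\le\bd(\mu_0)\le\cH_1(\mu|\gamma)$ and $(\varepsilon_d)$ is bounded, (i) follows. Choosing $d_0$ so that $\varepsilon_d\le1$ for $d\ge d_0$ gives \eqref{e:sharp}.

Equality in \eqref{e:sharp} forces $\bd(\mu_0)=0$. Then $P_\theta\mu_0=\gamma_\theta$ for almost every $\theta$ by Proposition \ref{p:deficit}(i), and so $\mu_0=\gamma$ by (i). The converse was noted in Example \ref{ex:basic}.
\end{proof}

\begin{remark}[A scale-invariant form]
Let $d\ge d_0$, let $X$ have finite second moment, and write $\operatorname{Ent}$ for differential entropy. Then
$$
\exp\Big(\frac1{d-1}\int\operatorname{Ent}(\pi_{\theta^\perp}X)\,d\theta\Big)\le\frac{\sqrt{2\pi e}}{d}\,\sup\E[X\cdot G],
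$$
where the supremum is over all couplings with $G\sim\gamma$. Indeed, if $X$ is not constant, we may dilate it so that the supremum equals $d$ and then expand both sides of \eqref{e:sharp}. This is an entropic counterpart of the classical inequality that bounds the mean area of the shadows of a convex body in terms of its mean width.
\end{remark}

Gozlan, Roberto and Samson \cite{GRS} proved that Talagrand's inequality is preserved by bounded perturbations of the reference measure. The same is true of Theorem \ref{t:main}(i). Our proof uses a discrete form of the linear interpolation argument of Peyre \cite{Pe}.

\begin{corollary}\label{c:pert}
Let $d\ge3$, and let $\nu\in\cP(\R^d)$ satisfy $b\gamma\le\nu\le B\gamma$ for some $0<b\le B$. Then, for every $\mu\in\cP(\R^d)$,
$$
W_2(\mu,\nu)^2\le4C_0\,\frac Bb\,\cH_1(\mu|\nu).
$$
\end{corollary}

\begin{proof}
Assume that the right side is finite, and put $t=b/B$. The probability measures
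$$
\mu'=(\gamma-\nu/B)+\mu/B\qquad\text{and}\qquad\gamma=(\gamma-\nu/B)+\nu/B
$$
satisfy $\cH_1(\mu'|\gamma)\le\cH_1(\mu|\nu)/B$, by joint convexity of relative entropy. In particular $\mu\in\cP_2(\R^d)$. Let $\nu'=(1-t)\nu+t\mu=(\nu-b\gamma)+b\mu'$. Leaving the mass $\nu-b\gamma$ in place, we get
$$
W_2(\nu',\nu)^2\le b\,W_2(\mu',\gamma)^2\le C_0t\,\cH_1(\mu|\nu).
$$
The measures $\lambda_j=(1-(1-t)^j)\mu+(1-t)^j\nu$ start at $\lambda_0=\nu$ and converge to $\mu$ in $W_2$. One obtains $\lambda_{j+1}$ from $\lambda_j$ by replacing $\nu$ with $\nu'$. Hence
$$
W_2(\mu,\nu)\le\sum_{j\ge0}(1-t)^{j/2}\,W_2(\nu',\nu)\le\frac2t\,W_2(\nu',\nu),
$$
and the claim follows.
\end{proof}

We next show that the restrictions $k=1$ and $d\ge3$ are necessary.

\begin{prop}\label{p:fail}
Let $1\le k\le d-1$, and suppose that $d=2$ or $k\ge2$. Then there is no constant $C_*$, even one depending on $d$ and $k$, such that $W_2(\mu,\gamma)^2\le C_*\cH_k(\mu|\gamma)$ for all $\mu\in\cP(\R^d)$.
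\end{prop}

\begin{proof}
Suppose that $C_*$ exists. We linearize the inequality, as in \cite{OV}. For a bounded function $f$ with $\gamma$-mean zero, let $\mu_t=(1+tf)\gamma$ and $\mathcal E(f)=\int\|\Gamma_\alpha f\|^2d\alpha$. Relative entropy is bounded by the $\chi^2$-divergence, so $W_2(\mu_t,\gamma)^2\le C_*t^2\mathcal E(f)$ for small $t$. For $\phi\in C_c^\infty(\R^d)$, Taylor's formula along an optimal coupling gives
$$
\Big|t\int\phi f\,d\gamma\Big|\le\|\nabla\phi\|\,W_2(\mu_t,\gamma)+\tfrac12\sup|D^2\phi|\;W_2(\mu_t,\gamma)^2.
$$
Letting $t\to0$, we obtain $(\int\phi f\,d\gamma)^2\le C_*\|\nabla\phi\|^2\mathcal E(f)$. By density, this extends to polynomials. A homogeneous harmonic polynomial $p$ of degree $n\ge1$ has mean zero and satisfies $\|\nabla p\|^2=n\|p\|^2$. Therefore $\|p\|^2\le C_*n\,\mathcal E(p)$. By adding real and imaginary parts, we may apply this to $p=(x_1+ix_2)^n$.

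Let $\Pi$ be the projection onto the first two coordinates, and put $S_\alpha=\operatorname{tr}(\Pi\pi_\alpha)$. Let $G,G'\sim\gamma$ share their $\alpha^\perp$-component and have independent $\alpha$-components. Since $\E(G_1+iG_2)^2=0$, Wick's formula gives
$$
\|p\|^2=2^nn!,\qquad \|\Gamma_\alpha p\|^2=\E\big[p(G)\overline{p(G')}\big]=n!\,(2-S_\alpha)^n.
$$
Thus
$$
1\le C_*\int n(1-S_\alpha/2)^n\,d\alpha\qquad\text{for all }n\ge1.
$$
The integrand is at most $2/S_\alpha$ and tends to zero where $S_\alpha>0$. We therefore reach a contradiction once $1/S_\alpha$ is shown to be integrable. If $d=2$, then $S_\alpha=1$. If $k\ge2$, realize $\alpha$ as the span of independent uniform unit vectors $\theta_1,\dots,\theta_k$. Then $S_\alpha\ge\max_j|\Pi\theta_j|^2\ge|\Pi\theta_1||\Pi\theta_2|$, and $|\Pi\theta|^{-1}$ is integrable on the sphere.
\end{proof}

\section{Optimal $W_2$ stability on bounded domains via Sobolev estimates}

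We return to the setting of Theorem \ref{t:TM}. There are no tails here, and Lipschitz stability extends to $k=2$, and to $d=2$. Relative entropy can also be replaced by the squared Hellinger distance
$$
\Hel_k(\mu,\nu)^2=\int_{G_{k,d}}\int_{\alpha^\perp}\big(\sqrt{dP_\alpha\mu}-\sqrt{dP_\alpha\nu}\big)^2\,d\alpha\le\min\{2,\cH_k(\mu|\nu)\}.
$$
In this section, constants may depend on $b,B,d,k$ and $\Omega$.

\begin{thm}\label{t:domain}
Let $1\le k\le d-1$, and let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Let $\nu$ be a probability measure whose density vanishes outside $\Omega$ and lies between $b>0$ and $B$ in $\Omega$. Then every probability measure $\mu$ on $\overline\Omega$ satisfies
$$
W_2(\mu,\nu)\le C\,\Hel_k(\mu,\nu)^{\min\{1,2/k\}}.
$$
The exponent cannot be increased, even if $\Hel_k^2$ is replaced by $\cH_k$.
\end{thm}

\begin{proof}
By Kantorovich duality, there is a continuous function $f$ on $\R^d$ with $|f|\le C$ and $\frac12W_2(\mu,\nu)^2=\int Qf\,d\mu-\int f\,d\nu$. Take $\tau=1/2$ in Proposition \ref{p:LL}, and put $a=\|\nabla f_\tau\|_{L^2(\Omega)}$. Then
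\begin{align}\label{e:dom}
\tfrac12W_2(\mu,\nu)^2+\tfrac b8\,a^2\le\int f_\tau\,d(\mu-\nu).
\end{align}
Stein's extension operator \cite[Chapter VI, Theorem 5]{St} is bounded on both $H^1$ and $W^{2,\infty}$. Together with the Poincar\'e inequality and a cutoff, it provides a function $\phi$, supported in a fixed ball, such that $\phi-f_\tau$ is constant on $\overline\Omega$ and
$$
\|\phi\|_{W^{2,\infty}(\R^d)}\le C,\qquad \|\phi\|_{H^1(\R^d)}\le Ca.
$$
Let $\phi_\ell$ be its convolution with an even mollifier of width $\ell\le1$, so that $|\phi-\phi_\ell|\le C\ell^2$.

By the Fourier--slice theorem and the identity
\begin{align}\label{e:polar}
\int_{G_{k,d}}\int_{\alpha^\perp}F(\eta)\,d\eta\,d\alpha=c\int_{\R^d}F(\eta)\,|\eta|^{-k}\,d\eta,
\end{align}
we have $\phi_\ell=P^*g$, where $g$ is a constant multiple of $(-\Delta_y)^{k/2}P\phi_\ell$. With $\kappa=(k-2)_+$, this function satisfies
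$$
\|g\|_{L^2(\cG_{k,d})}\le C\|\phi_\ell\|_{H^{k/2}(\R^d)}\le Ca\,\ell^{-\kappa/2},\qquad \sup|g|\le C\ell^{-\kappa}.
$$
The second bound follows from $|D_y^jP\phi_\ell|\le C\ell^{-(j-2)_+}$. For odd $k$ one also uses $\sup|(-\Delta)^{1/2}F|^2\le C\sup|F|\sup|D^2F|$.

Put $h=\Hel_k(\mu,\nu)$. The projections of $\nu$ have uniformly bounded densities, and $s-t=(\sqrt s-\sqrt t)^2+2\sqrt t(\sqrt s-\sqrt t)$ for $s,t\ge0$. Hence
$$
\int\phi_\ell\,d(\mu-\nu)=\iint g_\alpha\,d(P_\alpha\mu-P_\alpha\nu)\,d\alpha\le C\ell^{-\kappa}h^2+Ca\,\ell^{-\kappa/2}h.
$$
We insert this into \eqref{e:dom} and absorb $a$, which gives
$$
W_2(\mu,\nu)^2\le C(\ell^2+\ell^{-\kappa}h^2).
$$
If $k\le2$ or $h=0$, let $\ell\to0$. Otherwise take $\ell=(h^2/2)^{1/k}$. This proves the estimate.

For optimality, fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$. For $\lambda\ge1$ and $0<t\le c$, let
$$
\psi_\lambda=\lambda^{-1}\partial_1(\chi\sin\lambda x_1),\qquad \mu=\nu+t\psi_\lambda\,dx.
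$$
Testing with $\lambda^{-1}\cos\lambda x_1$ shows that $W_2(\mu,\nu)\ge W_1(\mu,\nu)\ge ct/\lambda$. The density of $P_\alpha\nu$ is bounded below on the planes that meet $\operatorname{supp}\chi$. Therefore \eqref{e:polar} gives
$$
\cH_k(\mu|\nu)\le Ct^2\|P\psi_\lambda\|_{L^2(\cG_{k,d})}^2\le Ct^2\lambda^{-k}.
$$
Letting $t\to0$ excludes exponents above $1$, and letting $\lambda\to\infty$ excludes exponents above $2/k$.
\end{proof}

\section{Conclusion}

In dimension at least three, the relative entropy of X-ray data controls the squared Wasserstein distance from any probability measure to the Gaussian, with a constant independent of the dimension. In all large dimensions the best constant is $2d/(d-1)$. Talagrand's inequality then splits into two inequalities, \eqref{e:sharp} and Han's inequality, and translates of $\gamma$ are extremal for both. No other $k$-plane transform admits such a Gaussian estimate. On bounded domains, Lipschitz stability holds precisely for $k\le2$, which is the range in which the Sobolev order in Theorem \ref{t:TM} is nonpositive.

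Our argument does not decide whether \eqref{e:sharp} holds for every $d\ge3$. It would also be interesting to know whether Theorem \ref{t:main}(i) extends to all uniformly log-concave reference measures, and whether the Gaussian logarithmic Sobolev inequality has a similar form involving only the Fisher information of the X-ray data.

\section{Appendix}

\begin{proof}[\textbf{Proof of \eqref{e:q}}]
By continuity we may assume that $x\ne0$. For $V$ uniform in $G_{2,d}$, the variable $\beta=|\pi_Vx|^2/|x|^2$ has mean $2/d$ and satisfies $\PP(\beta>t)=(1-t)^{(d-2)/2}$ for $0\le t\le1$. Since $d\ge3$, it follows that $\PP(\beta\le t)\simeq\min\{1,td\}$ for $t>0$. Hence, for $a\in\{1/2,1\}$,
$$
\int e^{-a|\pi_Vx|^2}\,dV=\int_0^\infty e^{-s}\,\PP\Big(\beta\le\frac{s}{a|x|^2}\Big)\,ds\simeq\min\Big\{1,\frac d{|x|^2}\Big\}\simeq\omega(x)^{-2}.
$$
The case $a=1$ is the first assertion. The first two derivatives of $e^{-|\pi_Vx|^2}$ are bounded by $Ce^{-|\pi_Vx|^2/2}$, so the case $a=1/2$ gives the second.

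For the third, consider the nonnegative matrix $\int e^{-|\pi_Vx|^2}\pi_V\,dV$. It has trace $2q(x)$ and commutes with all orthogonal maps that fix $x$. It therefore acts on $x^\perp$ as a scalar not exceeding $2q(x)/(d-1)$. Its eigenvalue in the direction of $x$ is
$$
\E\big[\beta e^{-|x|^2\beta}\big]\le\E\beta\;\E e^{-|x|^2\beta}=\frac2d\,q(x),
$$
because an increasing and a decreasing function of $\beta$ are negatively correlated.
\end{proof}

\end{document}
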